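\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\fin}{\hfill$\square$}
\newcommand{\proofof}[1]{\par\medskip\noindent\textbf{Proof of #1.}}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{Step #1.}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\artanh}{artanh}

\title{The price of locality constraints in tube-based MPC\\ of recurrent neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the locality constraints of the tube-based nonlinear model predictive controller (NMPC) proposed by Ravasio, La Bella, Farina and Ballarino. These constraints keep the neuron inputs of a recurrent network in a box on which a linear matrix inequality (LMI) certifies incremental stability. We consider tanh networks.
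First, under a rank condition, we bound the box in terms of the product $M$ of the moduli of the unstable modes that can be controlled only through the neurons. The bound holds for fixed tubes of any shape and for any feedback of the tracking error. The LMI attains it in the limit for controllable antistable linear plants with tanh actuators. With one actuator, the regions of attraction fill, up to closure, exactly $\sqrt{2/(M+1)}$ times the null controllable set.
Second, we construct single-input networks with $n\ge71$ states, a bounded number of neurons and no output constraint, in which a step input completes a setpoint change within $n$ steps, while the NMPC needs a horizon of at least $\eps^{-(n-60)}$ for every solution of the LMI. Here $n$ and the contraction rate are fixed, and $\eps\to0$ is a relative constraint margin with which the change can be made. A horizon $O(\eps^{-n})$ always suffices. With polytopic output constraints, one neuron gives the same lower bound. Finally, for general networks, deciding whether any horizon suffices is PSPACE-hard.
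\end{abstract}

\section{Introduction}
Recurrent neural networks (RNNs) are now a common choice of model for plants that are identified from data and then controlled by model-based methods \cite{bonassi}. One route to a robust controller goes through incremental input-to-state stability ($\delta$ISS), which supplies the invariant tube needed by tube-based nonlinear model predictive control (NMPC) \cite{bayer}. Many design conditions for RNNs, including recent ones \cite{gokhale,ravasio26}, ask for incremental stability on the whole state space, which a given model may not admit.

Building on the regional analysis of \cite{labella}, Ravasio et al.\ \cite{ravasio} removed this requirement. Their linear matrix inequality (LMI) has a parameter $h_i\ge1$ for each neuron. It certifies $\delta$ISS while the neuron inputs stay in a box, which shrinks as the $h_i$ grow, and it is feasible for some box exactly when the linearisation at the origin is stabilisable. They then enlarge the region of attraction by an NMPC law whose predictions are confined to the box by \emph{locality constraints}, and they observe in simulation that this region grows with the horizon. Two questions remain. How large could a better design make the box and the region of attraction? How long a horizon can the locality constraints force?

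The closest work on the first question concerns linear plants with uncertain input gains. The product of the unstable eigenvalues determines the tolerable uncertainty under quadratic Lyapunov functions \cite{eliamitter,fuxie} and, with several inputs, under linear feedback \cite{qiu}. There is a mean-square analogue \cite{elia}, and arbitrary controllers for scalar plants are treated in \cite{ranade}. In general, however, nonlinear feedback can tolerate more time-varying uncertainty than linear feedback \cite{blanchini}, so the failure of an LMI does not rule out a better tube.

On the second question, reachability is known to be undecidable for several classes of neural dynamics \cite{siegelmann,schilling,bournez}, and robust reachability is closely tied to PSPACE \cite{blanc}. In these constructions the free dynamics carries out a computation, whereas the models certified in \cite{ravasio} forget their past exponentially fast. Hardness is also known for elementary systems with a discontinuous nonlinearity \cite{blondel}. To our knowledge, the effect of the locality constraints has not been quantified.

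This work considers the model class of \cite{ravasio} with tanh neurons. Its contributions are the following.

\emph{(i)} If the neuron inputs can be varied independently, every fixed tube maintained by a feedback of the tracking error obeys $\prod_i(2h_i-1)\ge M$. Here $M$ measures the instability that can be controlled only through the neurons. For controllable antistable plants with tanh actuators, the LMI approaches this bound. With one actuator we find the exact limit of the region of attraction.

\emph{(ii)} The locality constraints alone can turn a setpoint change of $n$ steps into one that needs a horizon $\eps^{-(n-60)}$, whichever solution of the LMI is used. This holds for a fixed state dimension $n\ge71$ and a small relative margin $\eps$, with one input and a bounded number of neurons. At a fixed contraction rate, the exponent is optimal up to the additive constant.

\emph{(iii)} With polytopic output constraints, one neuron suffices for this lower bound, whereas linear models need only a horizon $O(1/\eps)$. If the number of neurons in (ii), or of outputs in (iii), may grow, membership of the region of attraction is PSPACE-hard.

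Section~\ref{sec:problem} recalls the model and the controller. Section~\ref{sec:size} deals with the size of the locality region and Section~\ref{sec:horizon} with the horizon. Section~\ref{sec:conclusions} concludes. All proofs are collected in the appendices.

\subsection*{Preliminaries}
We write $\mathbb S_+^n$ for the positive definite matrices, $\mathbb D_+^n$ for the diagonal ones, $\oplus$ for the Minkowski sum and $\vol$ for Lebesgue measure. Given $P\in\mathbb S_+^n$, let $\norm e_P^2=e^\top Pe$ and $\mathcal B_\tau=\{e:\norm e_P\le\tau\}$. A matrix is \emph{antistable} if all its eigenvalues have modulus greater than one. The \emph{size} of an affine function is the sum of the moduli of its coefficients, including the constant term.

\section{Problem statement}\label{sec:problem}
\subsection{The plant model}
We consider the nominal model $x(k+1)=f(x(k),u(k))$, $y(k)=Cx(k)$, where
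\begin{equation}\label{eq:model}
f(x,u)=A_xx+B_uu+B_\sigma\tanh(v),\qquad v=\tilde Ax+\tilde Bu,
\end{equation}
with $x\in\R^n$, $u\in\R^m$ and $v\in\R^\nu$. With $q(v)=v-\tanh(v)$ we have $f=Ax+Bu+B_qq(v)$, where $A=A_x+B_\sigma\tilde A$, $B=B_u+B_\sigma\tilde B$ and $B_q=-B_\sigma$.

The input and the output must lie in closed polyhedra $\mathbb U$ and $\mathbb Y$. Where a constraint is said to be absent, a sufficiently large polytope would serve equally well.

\subsection{The regional design condition}
Since $q'=\tanh^2$, the slope of $q$ is at most $1/h$ exactly for $|v|\le\bar v(h)=\artanh(h^{-1/2})$, with $\bar v(1)=+\infty$. For $H=\diag(h_1,\dots,h_\nu)\succeq I_\nu$, the locality region is
\[
\mathcal V(H)=\{v\in\R^\nu:\ |v_i|\le\bar v(h_i),\ i=1,\dots,\nu\}.
\]
\begin{definition}\label{def:design}
A \emph{design} with rate $\rho\in(0,1)$ consists of $H$, a gain $K$, and matrices $P\in\mathbb S_+^n$, $S\in\mathbb D_+^\nu$ such that, for all $e\in\R^n$ and $p\in\R^\nu$,
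\begin{equation}\label{eq:lmi}
\norm{(A+BK)e+B_qp}_P^2+2p^\top S\big((\tilde A+\tilde BK)e-Hp\big)\le\rho^2\norm e_P^2 .
\end{equation}
\fin
\end{definition}
This is the LMI \cite[(11a)]{ravasio} without its disturbance block, so every solution of that LMI gives a design. Conversely, if \eqref{eq:lmi} is strict for $(e,p)\ne0$, that LMI holds with a large enough disturbance weight. All the designs constructed below can be taken strict.

If $p$ is an increment of $q$ within $\mathcal V(H)$, the second term of \eqref{eq:lmi} is nonnegative. Hence
\begin{equation}\label{eq:contraction}
\norm{f(x+e,u+Ke)-f(x,u)}_P\le\rho\norm e_P
\end{equation}
whenever the neuron inputs of both pairs lie in $\mathcal V(H)$.

\subsection{The NMPC problem}
Fix a design, an equilibrium $(\bar x,\bar u)$ and a tube radius $\tau\ge0$. The admissible and the tightened sets are
\begin{align*}
\mathcal Z&=\{(x,u):\ u\in\mathbb U,\ Cx\in\mathbb Y,\ \tilde Ax+\tilde Bu\in\mathcal V(H)\},\\
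\mathcal Z_\tau&=\{(x,u):\ (x+e,u+Ke)\in\mathcal Z\ \text{for all }e\in\mathcal B_\tau\}.
\end{align*}
The auxiliary law is $\kappa(x)=\bar u+K(x-\bar x)$. A \emph{terminal set} is a compact convex set $\mathbb X_{\rm f}\ni\bar x$ that is invariant under $\kappa$ and on which $(x,\kappa(x))\in\mathcal Z_\tau$. The finite-horizon optimal control problem (FHOCP) is \emph{feasible at $x_0$ with horizon $N$} if some trajectory $(\tilde x,\tilde u)$ of \eqref{eq:model} satisfies
\begin{equation}\label{eq:fhocp}
x_0-\tilde x(0)\in\mathcal B_\tau,\qquad(\tilde x(k),\tilde u(k))\in\mathcal Z_\tau\quad(0\le k<N),\qquad\tilde x(N)\in\mathbb X_{\rm f}.
\end{equation}
We call the set of such $x_0$ the region of attraction. The cost function plays no role here.

The output-feedback scheme of \cite{ravasio} tightens the constraints further and adds a locality constraint for the observer. Its feasibility at the estimate $x_0$ implies \eqref{eq:fhocp}, so all our negative results apply to it. Our positive statements refer to \eqref{eq:fhocp}.

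\section{Size of the locality region}\label{sec:size}
\subsection{A bound for all rigid tubes}
One might hope to enlarge $\mathcal V(H)$ by using better multipliers, non-ellipsoidal tubes, or a nonlinear law in place of $Ke$. The following notion covers all three.
\begin{definition}\label{def:tube}
A bounded set $\Omega\subset\R^n$ with non-empty interior is a \emph{rigid tube on $\mathcal V(H)$} if, for each $e\in\Omega$, there is $\Delta u\in\R^m$ such that
\[
f(x+e,u+\Delta u)-f(x,u)\in\Omega\qquad\text{for all }(x,u)\text{ with }\tilde Ax+\tilde Bu\in\mathcal V(H).
\]
\fin
\end{definition}
The correction $\Delta u$ may depend on the error in any way, but not on the nominal pair. Disturbances are omitted because they only strengthen the requirement.
\begin{ass}\label{ass:rank}
The matrix $[\tilde A\ \ \tilde B]$ has rank $\nu$.\fin
\end{ass}
This holds generically when $\nu\le n+m$. Let $M$ be the product, with multiplicity, of the moduli of the uncontrollable eigenvalues of $(A_x,B_u)$ that lie outside the unit circle. If there are none, $M=1$ and the next bound is void.
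\begin{theorem}\label{th:size}
Let Assumption~\ref{ass:rank} hold. If there is a rigid tube on $\mathcal V(H)$, or a design with parameter $H$, then
\begin{equation}\label{eq:size}
\prod_{i=1}^\nu(2h_i-1)=\prod_{i=1}^\nu\Big(1+\frac{2}{\sinh^2\bar v(h_i)}\Big)\ \ge\ M .
\end{equation}
\fin
\end{theorem}
Theorem~\ref{th:size} is proved in Appendix~\ref{app:A}. As in data-rate theorems \cite{nair}, the proof counts volume. It works directly on the nonlinear model, so the tube need not be small or convex.

\subsection{The exact region of attraction for sigmoidal actuators}
Consider now
\begin{equation}\label{eq:actuator}
x(k+1)=A_xx(k)+B_\sigma\tanh(u(k)),
\end{equation}
with $A_x$ antistable, $(A_x,B_\sigma)$ controllable, and no input or output constraint. Here $M=|\det A_x|$. For $m=1$, the closure of the set of states that can be steered to the origin is
\[
\mathcal C=\Big\{\sum_{k\ge1}A_x^{-k}B_\sigma s_k:\ |s_k|\le1\Big\}.
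\]
\begin{theorem}\label{th:roa}
For the plant \eqref{eq:actuator} the following statements hold.
\begin{itemize}
\item[(i)] The infimum of $\prod_i(2h_i-1)$ equals $M$, both over all designs and over all rigid tubes.
\item[(ii)] Let $m=1$ and $(\bar x,\bar u)=(0,0)$. The union of the regions of attraction, over all designs, tube radii, terminal sets and horizons, has closure $\sqrt{2/(M+1)}\;\mathcal C$.
\item[(iii)] Let $m=1$. If there is any rigid tube on $\mathcal V(H)$, then every bounded trajectory with inputs in $\mathcal V(H)$ starts in $\sqrt{2/(M+1)}\;\mathcal C$.\fin
\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{app:A}. The designs that approach $M$ are adapted from \cite{eliamitter,fuxie,qiu}. The converse for arbitrary tubes comes from Theorem~\ref{th:size}.

For example, ten modes of modulus $1.5$ and one actuator give $M\approx57.7$ and $h\ge29.3$. The NMPC then covers less than $19\%$ of $\mathcal C$ along every ray, whatever the horizon. By (iii), no other rigid tube lets the nominal trajectories start further out.

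The loss disappears if the correction may depend on the nominal input. The law $\tanh u=\tanh\tilde u+K(x-\tilde x)$ makes the error dynamics linear, so thin tubes allow $|\tanh\tilde u|$ to approach one. For these plants, the room for improving \cite{ravasio} is therefore exactly the factor $\sqrt{(M+1)/2}$.

\section{Length of the prediction horizon}\label{sec:horizon}
\subsection{Upper bounds}
We measure the difficulty of a manoeuvre by the margin that it leaves to the constraints.
\begin{definition}\label{def:clearance}
A \emph{transfer} from $x_0$ is a trajectory of \eqref{eq:model} that starts at $x_0$ and converges to $(\bar x,\bar u)$. For a given design, it has \emph{clearance} $\eps>0$ if it lies in $\mathcal Z_\mu$, where $\mu=\eps R$ and $R=\sup_k\norm{x(k)-\bar x}_P>0$.\fin
\end{definition}
\begin{proposition}\label{prop:upper}
Suppose that some transfer from $x_0$ has clearance $\eps$ for a design with rate $\rho$. Let $\tau\le\mu/2$ and $\mathbb X_{\rm f}=\bar x\oplus\mathcal B_{\mu/2}$. Then the FHOCP is feasible at $x_0$ for every
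\[
N\ge\Big(1+\frac{8}{(1-\rho)\eps}\Big)^n .
\]
If the model is linear, $N\ge2/((1-\rho)\eps)$ suffices.\fin
\end{proposition}
The proof, in Appendix~\ref{app:A}, is the gridding argument behind symbolic models of incrementally stable systems \cite{pola}. We include it as a benchmark for the lower bounds.

\subsection{Main result}
Call a pair of integers $(d,J)$ \emph{suitable} if $d\ge12$, $2^J\ge d$ and $\gcd(J+1,d)=1$. Below, $c_0$ is an absolute constant.
\begin{theorem}\label{th:main}
Let $(d,J)$ be suitable and $\rho\in[1/2,1)$. There is a model \eqref{eq:model} with one input, $n=d+59$ states, at most $c_0$ neurons, $\mathbb U=[1/2,4]$ and no output constraint, and there are equilibria $(x_0,3)$ and $(\bar x,1)$, with the following properties.
\begin{itemize}
\item[(i)] The constant input $u=1$ takes $x_0$ to $\bar x$ in at most $n$ steps.
\item[(ii)] For every design, tube radius and terminal set, the FHOCP is infeasible at $x_0$ whenever $N<2^{Jd}$.
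\item[(iii)] For some design with rate $\rho$, there is a transfer from $x_0$ with clearance $\rho^n2^{-J}(nJ)^{-c_0}$. In particular, the FHOCP is feasible for some $N$.\fin
\end{itemize}
\end{theorem}
Theorem~\ref{th:main} is proved in Appendix~\ref{app:B}. Two choices of the parameters are of interest.

First, fix $n\ge71$ and $\rho$. Consecutive suitable values of $J$ differ by at most $d$. For small $\eps$ we can therefore obtain clearance $\eps$ with $2^J\ge\eps^{-1+o(1)}$, and (ii) gives
\[
N\ge\eps^{-(n-60)} .
\]
Thus the exponent $n$ in Proposition~\ref{prop:upper} is optimal up to an additive constant.

Second, take $d$ prime, $J=\lceil\log_2d\rceil$ and $\rho=1-1/n$. The clearance is then $n^{-O(1)}$ and the weights of the network are $n^{O(1)}$, yet $N\ge d^d$.

The network is essentially a pair of delay lines, and the computation is imposed on its input. The constraints force the input to recirculate $d$ analogue values and to increment them as the digits of a counter. A controller could cheat by using the constraint margin to shift the digits slowly. To prevent this, it must periodically supply the binary expansion of each digit, from which the digit is rebuilt. Any violation saturates two particular neurons, at least one of which every design must keep away from saturation.

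\subsection{One neuron, and the complexity of the region of attraction}
If output constraints are allowed, the same construction needs only one neuron.
\begin{theorem}\label{th:one}
Let $(d,J)$ be suitable and $\rho\in[1/2,1)$. There is a model \eqref{eq:model} with one input, one neuron, $n=d+56$ states, at most $c_0$ outputs and box constraints, and there are equilibria $(x_0,2)$ and $(\bar x,\bar u)=(0,0)$, for which statements (ii) and (iii) of Theorem~\ref{th:main} hold. The design in (iii) is global, that is, $H=1$.\fin
\end{theorem}
Hence a single neuron raises the worst-case horizon from $O(1/\eps)$ to at least $\eps^{-(n-57)}$.

One might try to avoid long horizons by computing better terminal ingredients offline. The last result shows that, unless $\mathrm P=\mathrm{PSPACE}$, the setpoint changes that the NMPC can perform cannot even be recognised in polynomial time. An instance consists of a single-input model and constraints with rational data, and two rational constant inputs. Each input takes the origin to an equilibrium in finitely many steps, and this specifies $x_0$ and $\bar x$.
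\begin{theorem}\label{th:pspace}
It is PSPACE-hard to decide whether the FHOCP is feasible at $x_0$ for some design, tube radius, terminal set and horizon. This holds in each of the following classes:
\begin{itemize}
\item[(i)] models with any number of neurons and no output constraint, in which an input step within $\mathbb U$ takes $x_0$ to $\bar x$ in at most $n$ steps;
\item[(ii)] models with one neuron, any number of outputs, and a global design.\fin
\end{itemize}
\end{theorem}
Both theorems are proved in Appendix~\ref{app:B}.

\section{Conclusions}\label{sec:conclusions}
We have quantified two costs of the locality constraints of \cite{ravasio}. For antistable plants with one tanh actuator, they shrink the region of attraction by exactly $\sqrt{2/(M+1)}$, and no other rigid tube allows a larger box. For general networks, they can force a horizon close to the largest one compatible with incremental stability, even when the plant can change setpoint in $n$ steps. Substantial improvements in these cases must therefore change the architecture, for instance by scheduling the correction on the nominal trajectory or by allowing short excursions from the box.

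The horizon bounds are worst-case statements, and they say nothing about typical identified models. We have not optimised the constant $60$ or the number of neurons in Theorem~\ref{th:main}. The exact exponent, particularly in small dimensions, remains open.

\appendix
\section{Appendix: Proofs of the size results and of the upper bounds}\label{app:A}
We start with a lemma that replaces the nominal trajectory, whose initial state is free, by one that starts exactly at $x_0$.
\begin{lemma}\label{lem:trajectory}
The compact convex set $\mathcal T=\mathbb X_{\rm f}\oplus\mathcal B_\tau$ is invariant under $\kappa$, and $(x,\kappa(x))\in\mathcal Z$ on $\mathcal T$. If \eqref{eq:fhocp} holds, there is a trajectory from $x_0$ that stays in $\mathcal Z$ and satisfies $x(k)\in\mathcal T$ and $u(k)=\kappa(x(k))$ for all $k\ge N$.\fin
\end{lemma}
\proofof{Lemma~\ref{lem:trajectory}}
Let $(\tilde x,\tilde u)\in\mathcal Z_\tau$ and $e\in\mathcal B_\tau$. Then $(\tilde x+e,\tilde u+Ke)\in\mathcal Z$, and by \eqref{eq:contraction} the two successors differ by an element of $\mathcal B_\tau$. Taking $\tilde x\in\mathbb X_{\rm f}$ and $\tilde u=\kappa(\tilde x)$ proves the first claim. For the second, continue the nominal trajectory by $\kappa$, and apply $u=\tilde u+K(x-\tilde x)$ from $x(0)=x_0$.\fin

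\proofof{Theorem~\ref{th:size}}
We first bound the volume gained through one uncertain gain. We then show that each neuron acts as such a gain, and finally compare volumes.

\step{1} For a compact set $X\subset\R^r$, a vector $b\in\R^r$ and $h\ge1$, define the compact set
\[
D_{b,h}(X)=\{z:\ z+[1-1/h,\,1]\,tb\subseteq X\ \text{for some }t\in[-1,1]\}.
\]
We claim that
\begin{equation}\label{eq:volume}
\vol D_{b,h}(X)\le(2h-1)\vol X .
\end{equation}
If $b=0$, then $D_{b,h}(X)=X$. Otherwise, restrict both sets to a line parallel to $b$. A point of $D_{b,h}(X)\setminus X$ comes with a nondegenerate segment in $X$, whose distance from the point is $h-1$ times its length. The point therefore lies outside some nondegenerate connected component $I$ of the section of $X$, at distance at most $(h-1)|I|$ from it. These components are disjoint and countable. Hence the added points have total length at most $2(h-1)$ times that of the section, and Fubini's theorem gives \eqref{eq:volume}.

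\step{2} Fix $\Delta\in\R$. We have
\[
\tanh(v+\Delta)-\tanh v=\frac{\sinh\Delta}{\cosh v\,\cosh(v+\Delta)} .
\]
At $v=0$ this equals $\tanh\Delta$. If $v$ has the sign of $\Delta$, then $\cosh(v+\Delta)\ge\cosh v\cosh\Delta$, so the modulus is at most $|\tanh\Delta|/\cosh^2v$. Moreover, $1/\cosh^2\bar v(h)=1-1/h$. By continuity, the closure of the set of values taken for $|v|\le\bar v(h)$ contains $[1-1/h,1]\tanh\Delta$.

\step{3} Assume $M>1$. Let $W$ be the quotient map by the sum of the controllable subspace of $(A_x,B_u)$ and the generalised eigenspaces of $A_x$ for eigenvalues of modulus at most one. Then $W$ is onto, $WB_u=0$, and $WA_x=FW$ with $|\det F|=M$. Let $b_i$ be the columns of $WB_\sigma$, and let $X$ be the closure of $W\Omega$, so that $0<\vol X<\infty$.

Take $e\in\Omega$ with its correction $\Delta u$, and put $\Delta v=\tilde Ae+\tilde B\Delta u$. By Assumption~\ref{ass:rank}, every $v\in\mathcal V(H)$ comes from a nominal pair. Hence
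\[
FWe+\sum_ib_i\big(\tanh(v_i+\Delta v_i)-\tanh v_i\big)\in X\qquad\text{for all }v\in\mathcal V(H).
\]
By Step 2, $X$ contains $FWe+\sum_i[1-1/h_i,1]\tanh(\Delta v_i)\,b_i$. Removing the segments one at a time and taking closures, we obtain
\[
FX\subseteq D_{b_1,h_1}\big(\cdots D_{b_\nu,h_\nu}(X)\big).
\]
Now \eqref{eq:volume} gives \eqref{eq:size}.

Finally, given a design and a diagonal $H'\succ H$, a small ball $\mathcal B_\tau$ is a rigid tube on $\mathcal V(H')$, by \eqref{eq:contraction}. Letting $H'\to H$ proves the statement for designs.\fin

\proofof{Theorem~\ref{th:roa}}
Here $\tilde A=0$ and $\tilde B=I$, so Theorem~\ref{th:size} applies.

\step{1} Let $m=1$ and $\rho\in(0,1)$. Put $F=A_x/\rho$, $b=B_\sigma/\rho$ and $M_\rho=M/\rho^n$, and define
\[
P^{-1}=\sum_{k\ge1}F^{-k}bb^\top(F^{-k})^\top\succ0 .
\]
Then $FP^{-1}F^\top=P^{-1}+bb^\top$. Taking determinants and inverses gives
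\[
b^\top Pb=M_\rho^2-1,\qquad\norm{Fe}_P^2=\norm e_P^2+(b^\top PFe)^2/M_\rho^2 .
\]
Set $K=-b^\top PF/(M_\rho(M_\rho-1))$ and $v=Ke$. Then
\begin{align*}
\norm{Fe+b(v-p)}_P^2-\norm e_P^2
&=(M_\rho-1)^2v^2-2M_\rho(M_\rho-1)v(v-p)+(M_\rho^2-1)(v-p)^2\\
&=-2(M_\rho-1)\,p\,\Big(v-\frac{M_\rho+1}{2}\,p\Big).
\end{align*}
So \eqref{eq:lmi} holds with equality for $h=(M_\rho+1)/2$ and $S=\rho^2(M_\rho-1)$. It becomes strict if $h$ and $\rho$ are increased slightly. Letting $\rho\to1$, we obtain a strict design for every $h>(M+1)/2$.

\step{2} For general $m$, use coordinates adapted to the controllable subspaces of the first $1,2,\dots,m$ columns of $B_\sigma$. The plant becomes block triangular. Its $i$-th diagonal block is controllable from input $i$, and is otherwise driven only by the states and inputs of later blocks. The moduli $M_i$ of the determinants of the blocks have product $M$.

Apply Step 1 to each block, with $2h_i-1$ close to $M_i$. For an empty block take $h_i=1$ and zero gain. Add the strict inequalities, at a common rate, with weights that increase sufficiently fast with $i$. The coupling terms are then absorbed, and we obtain a design. The last paragraph of the proof of Theorem~\ref{th:size} turns designs into rigid tubes. This proves (i).

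\step{3} Let $m=1$ and $\alpha=\sqrt{2/(M+1)}$. By Theorem~\ref{th:size}, $u\in\mathcal V(H)$ implies $|\tanh u|\le\alpha$. A bounded trajectory satisfies
\[
x(0)=-\sum_{k\ge0}A_x^{-k-1}B_\sigma\tanh u(k).
\]
This proves (iii) and, by Lemma~\ref{lem:trajectory}, one inclusion in (ii).

Conversely, the finite sums $\sum_kA_x^{-k}B_\sigma s_k$ with $|s_k|<\alpha$ are dense in $\alpha\mathcal C$. Each of them is steered to the origin in finitely many steps, by inputs that are interior to $\mathcal V(H)$ when $h$ is close to $(M+1)/2$. It therefore satisfies \eqref{eq:fhocp} for a design from Step 1, a thin tube and a small terminal ball.\fin

\proofof{Proposition~\ref{prop:upper}}
The set $\mathcal Z_\mu$ is closed and convex. It thus contains $(\bar x,\bar u)$, and $\mathbb X_{\rm f}$ is a terminal set by \eqref{eq:contraction}. Put $\delta=(1-\rho)\mu/2$. It suffices to find pairs $(x^j,u^j)\in\mathcal Z_\mu$, $0\le j\le N$, with
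\[
\norm{x^0-x_0}_P\le\delta,\qquad\norm{f(x^j,u^j)-x^{j+1}}_P\le\delta,\qquad x^N=\bar x .
\]
Indeed, set $\tilde x(0)=x_0$ and $\tilde u(j)=u^j+K(\tilde x(j)-x^j)$. By \eqref{eq:contraction} and induction, $\norm{\tilde x(j)-x^j}_P\le\mu/2$, which gives \eqref{eq:fhocp}.

If the model is linear, take $(x^j,u^j)=(\bar x,\bar u)+(1-j/N)(x(j)-\bar x,u(j)-\bar u)$. Each jump is at most $R/N\le\delta$.

In general, take a maximal $\delta/2$-separated subset of $\bar x\oplus\mathcal B_R$ that contains $\bar x$. It yields a partition into at most $(1+4R/\delta)^n$ cells of diameter at most $\delta$, one of which is a neighbourhood of $\bar x$. Start with $t_0=0$. If $x(t_j)$ lies in the cell of $\bar x$, use $(\bar x,\bar u)$ from index $j$ on. Otherwise, let $k$ be the last time at which the transfer visits the cell of $x(t_j)$, and set $(x^j,u^j)=(x(k),u(k))$ and $t_{j+1}=k+1$. No cell is used twice, which gives the bound.\fin

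\section{Appendix: Proofs of the lower bounds on the horizon}\label{app:B}
We first define a simple machine and show that one neuron can impose its runs on the input. We then program a counter that tolerates errors, and finally build the networks.

\subsection{Queue programs}
\begin{definition}\label{def:program}
A \emph{program} has a queue length $d$, an initial register vector $z^0\in[0,1]^r$ with $r\ge1$, and modes numbered $2,\dots,E$. Each mode is a finite list of affine inequalities $g(z,c,z',c')\le0$. There is also a halting list $g(z)\le0$. All the functions $g$ have size at most $4$.

A \emph{$\delta$-run of length $j^*$} consists of vectors $z_0,\dots,z_{j^*}$ and scalars $c_{1-d},\dots,c_{j^*}$ such that
\begin{itemize}
\item $\norm{z_0-z^0}_\infty\le\delta$, and $|c_j|\le\delta$ for $j\le0$;
\item for $1\le j\le j^*$, we have $g(z_{j-1},c_{j-d},z_j,c_j)\le\delta$ for all $g$ in some mode $e_j$;
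\item $g(z_{j^*})\le\delta$ for all $g$ in the halting list.
\end{itemize}
An \emph{exact run} is a $0$-run with all entries in $[0,1]$.\fin
\end{definition}
An equality stands for two inequalities. Given a program and $\delta\in(0,1]$, put
\[
l=E+r+1,\qquad T=l+d-1,\qquad\eta=\frac{\delta}{10^4dl},\qquad G=\lceil\log(2/\eta)\rceil .
\]
We assume $d\ge l+1$, so that $T\ge2l$. For a scalar input $u$, let $s(k)=\tanh(Gu(k))$ and
\begin{equation}\label{eq:lines}
\xi(k)=\big(u(k-1),\dots,u(k-T-2l-1),\ s(k-1),\dots,s(k-2l-1)\big)\in\R^{d+5l+1}.
\end{equation}
These two delay lines form a model \eqref{eq:model} with one neuron.

\begin{lemma}\label{lem:simulation}
There are affine functions $\phi_1,\dots,\phi_{n_\phi}$ of $\xi$, of size at most $300l$, with the properties below. Their number is polynomial in $l$ and in the number of inequalities of the program, and does not depend on $d$ or $\delta$.
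\begin{itemize}
\item[(a)] The first three involve only the newest entries $u$ and $s=\tanh(Gu)$. If they are at most $\eta$, then $u\in[-\eta,2\eta]$ (a \emph{mark}) or $u\in[1-2\eta,2+\eta]$ (a \emph{datum}).
\item[(b)] If the program has an exact run, there is an input with values in $[0,2]$, equal to $2$ for $k<0$ and to $0$ for large $k$, such that $\phi_i(\xi(k))\le\eta/4$ for all $i$ and $k$.
\item[(c)] Suppose that $u$ has a constant value in $[2,2+\eta]$ for $k<0$, that $\phi_i(\xi(k))\le\eta$ for all $i$ and all $k\ge0$, and that $u(k)$ is a mark for all $k\ge N$. Then the program has a $\delta$-run of length at most $N$.\fin
\end{itemize}
\end{lemma}
\proofof{Lemma~\ref{lem:simulation}}
Step 1 proves (a). Steps 2 and 3 define the remaining functions. Steps 4 and 5 prove (b) and (c).

\step{1} Take $\phi_1=-u$, $\phi_2=s-u$ and $\phi_3=u-2s$, and suppose that they are at most $\eta$.
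\begin{itemize}
\item If $u<0$, then $u\ge-\eta$ and $-\eta\le s<0$.
\item If $0\le u\le1/2$, concavity gives $s\ge2u\tanh(G/2)\ge3u/2$. Hence $u\le2\eta$ and $0\le s\le3\eta$.
\item If $u>1/2$, then $0<1-s\le2e^{-G}\le\eta$. Hence $1-2\eta\le u\le2+\eta$.
\end{itemize}
This proves (a). Moreover, $s$ is within $3\eta$ of $0$ at a mark and of $1$ at a datum.

Call an input \emph{clean} if its values lie in $\{0\}\cup[1,2]$. For a clean input, $\phi_1,\phi_2\le0$ and $\phi_3\le4e^{-2G}\le\eta/4$.

\step{2} A \emph{rule} consists of a pattern and an affine function $g$ of the stored inputs, of size at most $12$. The pattern prescribes a mark or a datum at some of the last $2l+1$ times. The rule asks that $g\le0$ whenever the pattern occurs. We encode it by the big-M device \cite{bemporad}:
\[
\phi=g-48\Big(\sum_{\text{prescribed data}}(1-s)+\sum_{\text{prescribed marks}}s\Big).
\]
This function has size at most $12+96(2l+1)\le300l$.

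For a clean input, $g\le24$ and all the summands are nonnegative. If the pattern does not occur, one summand exceeds $1/2$. So a clean input that obeys the rule has $\phi\le0$.

Conversely, under the hypotheses of (c), an occurrence of the pattern implies
\[
g\le\eta+144(2l+1)\eta\le\delta_0:=435\,l\eta .
\]
Note that $21d\delta_0\le\delta\le1$.

\step{3} Call $k$ an \emph{onset} if $u(k-1)$ is a datum and $u(k)$ is a mark. An onset has \emph{type} $e\in\{1,\dots,E\}$ if $u(k),\dots,u(k+2l-1)$ are $e$ marks followed by data. It is \emph{halting} if $u(k),\dots,u(k+E)$ are marks. Write
\[
z[k]=\big(2-u(k+E+i)\big)_{i=0}^{r-1},\qquad c[k]=2-u(k+l-1).
\]
We impose the following rules. Each of them fits in the window \eqref{eq:lines}.
\begin{itemize}
\item[R1.] Two onsets at distance less than $2l$ are forbidden (take $g=1$).
\item[R2.] If $u(k-l+1),\dots,u(k)$ are data, then $u(k)=u(k-T-1)$.
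\item[R3.] At an onset $k$ of any type, $u(k+i)=u(k+i-T-1)$ for $l\le i<2l$.
\item[R4.] At an onset $k$ of type $1$, the mean of $u(k-T-1),\dots,u(k-1)$ is at least $2$. Also $z[k]=z^0$ and $c[k]=0$.
\item[R5.] At an onset $k$ that is halting or has type $e\ge2$, we have $u(k-T-1)\ge1$ and $u(k-T)\le0$. In the first case, $z[k-T]$ satisfies the halting list. In the second, $(z[k-T],\,2-u(k-1),\,z[k],\,c[k])$ satisfies mode $e$.
\end{itemize}

\step{4} Given an exact run, set $e_0=1$. For $0\le j\le j^*$, let the $T$ inputs from time $jT$ on be
\[
\underbrace{0,\dots,0}_{e_j},\quad\underbrace{2,\dots,2}_{E-e_j},\quad\underbrace{2-z_j}_{r\text{ entries}},\quad2-c_j,\ 2-c_{j-1},\ \dots,\ 2-c_{j-d+1}.
\]
Put $u=2$ before time $0$, and $u=0$ from time $(j^*+1)T$ on. This input is clean. Its onsets are the times $jT$, of type $e_j$, and the halting onset $(j^*+1)T$. So R1 holds.

The rules R2 and R3 concern only negative times and times $jT+i$ with $l\le i<T$. At the latter, both sides equal $2-c_{j-i+l-1}$. The rules R4 and R5 hold by the definition of a run, since $u(jT-1)=2-c_{j-d}$ for $j\ge1$. This proves (b).

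\step{5} Under the hypotheses of (c), all rules hold up to $\delta_0$. By R1, every onset has a type or is halting. The last onset is halting and occurs no later than $N$. Let $0\le k_0<\dots<k_{j^*+1}\le N$ be the onsets up to the first halting one.

We note two facts. If an onset $k$ is not of type $1$, then R5 shows that $k-T$ is an onset. If it is of type $1$, then R4 and $u\le2+\eta$ show that the previous $T+1$ inputs are within $2(T+1)\delta_0\le4d\delta_0$ of $2$, so they are all data. In particular, $k_0$ has type $1$.

We claim that $k_j=k_{j-1}+T$ for $1\le j\le j^*+1$, and argue by induction. If $k_j>k_{j-1}+T+1$, then R2 applies at time $k_{j-1}+T+1$ and places a datum within $\delta_0$ of a mark, which is impossible. So the mark at $k_{j-1}$ is among the $T+1$ inputs before $k_j$, and $k_j$ is not of type $1$. Hence $k_j=k_i+T$ for some $i<j$. If $i<j-1$, the induction hypothesis gives $k_j=k_{i+1}$, a contradiction. This proves the claim.

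By R2 and R3, it follows that
\begin{equation}\label{eq:copy}
|u(k_j+i)-u(k_j+i-T-1)|\le\delta_0\qquad(0\le j\le j^*,\ l\le i<T).
\end{equation}
Put $z_j=z[k_j]$ and $c_j=c[k_j]$, with $c_j=0$ for $j<0$. Let $1\le j\le j^*$, and apply \eqref{eq:copy} repeatedly, starting from time $k_j-1$. If $j\ge d$, we reach time $k_{j-d}+l-1$ after $d-1$ applications. If $j<d$, we reach time $k_0-j-1$ after $j$ applications, and there the input is within $4d\delta_0$ of $2$. In both cases,
\[
|2-u(k_j-1)-c_{j-d}|\le5d\delta_0 .
\]
By R4 and R5, we have a run with tolerance $\delta_0+4\cdot5d\delta_0\le\delta$. Its length is $j^*\le N$.\fin

\begin{lemma}\label{lem:counter}
Let $(d,J)$ be suitable, $Q=2^J$ and $\delta=1/(14d(J+1)Q)$. There is a program with queue length $d$, $r=4$, $E=6$ and a bounded number of inequalities, which has an exact run and whose $\delta$-runs all have length at least $Q^d$.\fin
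\end{lemma}
\proofof{Lemma~\ref{lem:counter}}
The registers are a timer $t$, an accumulator $a$, a position $p$ and a carry $b$. Their initial values are $(0,0,0,1/Q)$. The five modes are given below, with $\gamma\in\{0,1\}$. Variables that are not assigned keep their values, and this includes $c'=c$.
\begin{center}\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
Mode&Guard&Assignments\\\hline
Guess$_\gamma$&$t\le\frac{J-1}{Q}$&$t'=t+\frac1Q,\ \ a'=\frac{a+\gamma}{2}$\\
Write$_\gamma$&$t=\frac JQ,\ \ p\le\frac{d-1}{Q},\ \ a+\gamma=c+b$&$c'=a,\ \ t'=a'=0,\ \ p'=p+\frac1Q,\ \ b'=\frac\gamma Q$\\
Restart&$t=\frac JQ,\ \ p=\frac{d-1}{Q},\ \ a=c+b$&$c'=a,\ \ t'=a'=p'=0,\ \ b'=\frac1Q$
\end{tabular}
\end{center}
The halting list is $p=d/Q$ and $b=1/Q$.

\step{1} Consider first an execution without errors. It alternates between $J$ guesses and one write, where Restart counts as a write. The guesses can give $a$ any value in $\{0,\dots,Q-1\}/Q$, and no other.

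Regard the queue as $d$ cells, with step $j$ acting on cell $j\bmod d$. Writes occur at the multiples of $J+1$. Since $\gcd(J+1,d)=1$, each block of $d$ writes visits all the cells, always in the same order. Read in this order, the cells are the digits of a number in base $Q$, which is initially zero. The guards force each block to add one to this number.

If there is no overflow, the block ends with Restart or Write$_0$. After the latter, no further write and no halt is possible. At the first overflow, which occurs in block $Q^d$, the block ends with Write$_1$ and the program can halt. So an exact run exists, and every exact run has length at least $Q^d$.

\step{2} Given a $\delta$-run, execute the assignments of the same modes without errors. We show by induction that the guards, and finally the halting list, hold exactly. Suppose that this is so before the current step. Then all exact values are multiples of $1/Q$.

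Put $L=d(J+1)$. Each of $t,p,b$ has been assigned a constant within the last $2L$ steps, and its error grows by at most $\delta$ per step. The error of $a$ is at most $2\delta$, because a guess halves it before adding $\delta$. A cell has error at most $3\delta$ initially and after a write, and it is visited at most $J$ times before the next write. So all errors are at most $3L\delta$.

The exact values therefore violate an inequality of the current guard by at most $\delta+12L\delta<1/Q$. Any violation would be a multiple of $1/Q$, so there is none. The same argument applies to the halting list. We obtain an exact run of the same length.\fin

\subsection{The networks}
We need one more lemma, which is a small-gain test for \eqref{eq:lmi}.
\begin{lemma}\label{lem:gain}
Let $\rho\in(0,1)$, $\Pi\in\mathbb D_+^n$, $\Theta\in\mathbb D_+^\nu$ and $\Lambda=\diag(\Pi,\Theta)$. If
\[
\norm{\Lambda\mathcal M\Lambda^{-1}}_2<\rho,\qquad\mathcal M=\begin{bmatrix}A&B_q\\H^{-1}\tilde A&0\end{bmatrix},
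\]
then \eqref{eq:lmi} holds strictly with $K=0$, $P=\Pi^2$ and $S=\Theta^2H^{-1}$.\fin
\end{lemma}
\proofof{Lemma~\ref{lem:gain}}
Let $v=\tilde Ae$. Since $2p_i(v_i-h_ip_i)\le v_i^2/h_i-h_ip_i^2$, the left side of \eqref{eq:lmi} is at most
\[
\norm{\Pi(Ae+B_qp)}^2+\norm{\Theta H^{-1}v}^2-\norm{\Theta p}^2 .
\]
For $(e,p)\ne0$, this is less than $\rho^2\norm{\Pi e}^2+(\rho^2-1)\norm{\Theta p}^2$.\fin

\medskip
We call the diagonal entries of $\Lambda$ the \emph{scales} of the states and neurons. Put $\rho_0=\rho(1-1/n)$, so that $\rho_0^n\ge\rho^n/4$. With the scales $1,\rho_0,\rho_0^2,\dots$, the shift matrix of a delay line has norm $\rho_0$.

\proofof{Theorem~\ref{th:one}}
Apply Lemma~\ref{lem:simulation} to the program of Lemma~\ref{lem:counter}. Then $l=11$, the model \eqref{eq:lines} has $d+56$ states, and $n_\phi$ is bounded. Let $\mathbb U=[-1,3]$. The outputs are the linear parts of the $\phi_i$, and $\mathbb Y$ is given by $-1000l\le\phi_i\le\eta$.

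Suppose that the FHOCP is feasible with horizon $N$, and take $\mathcal T$ and the trajectory from Lemma~\ref{lem:trajectory}. For $x\in\mathcal T$, the successor under $\kappa$ satisfies the output constraints. By Lemma~\ref{lem:simulation}(a), $\kappa(x)$ is a mark or a datum. Since $\mathcal T$ is connected and $\kappa(\bar x)=0$, it is always a mark. Lemmas~\ref{lem:simulation}(c) and~\ref{lem:counter} now give $N\ge2^{Jd}$.

For the design, take $H=1$, the scales $\rho_0^j$ on both lines, and the scale $4n$ on the neuron. Since $\tilde A=0$, the norm in Lemma~\ref{lem:gain} is at most $\rho_0+1/(4n)<\rho$. The transfer of Lemma~\ref{lem:simulation}(b) has $R\le2\sqrt n$. A perturbation in $\mathcal B_\mu$ changes each $\phi_i$ by at most $1200\,l\rho^{-n}\mu$. So the transfer lies in $\mathcal Z_\mu$ for $\mu=\eta\rho^n/(1600l)$. As $\eta\ge2^{-J}(nJ)^{-O(1)}$, this is the required clearance.\fin

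\proofof{Theorem~\ref{th:main}}
We define the network, show that every design imposes the constraints $\phi_i\le\eta$, deduce the lower bound, and then construct a transfer and a design.

\step{1} Take the same program and the same functions $\phi_i$. The state is $(\beta,\xi,\theta,\zeta)$, so $n=d+59$. The scalar $\beta$ supplies a bias, which \eqref{eq:model} lacks. Let $\phi_i(\xi,\beta)$ be $\phi_i$ with its constant term multiplied by $\beta$. Let $G'$ be the least integer such that
\[
\omega:=2e^{-G'}\le\min\Big\{\frac{\eta}{2400\,lG},\ \frac{1}{10\,n\,n_\phi}\Big\}.
\]
The delay lines $\xi$ in \eqref{eq:lines} are now driven by $u-\beta$ in place of $u$, and
\begin{align*}
\beta^+&=\tanh(G'u),\\
\theta^+&=n\sum_{i=1}^{n_\phi}\Big[\beta+\tanh\Big(\frac{4G'}{\eta}\big(\phi_i(\xi,\beta)-\tfrac34\eta\beta\big)\Big)\Big],\\
\zeta^+&=\frac{1+1/n}{2}\big(q(\theta+\zeta)-q(\theta-\zeta)\big).
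\end{align*}
This is a model \eqref{eq:model} with $n_\phi+4$ neurons. Every $u\in\mathbb U$ gives $1-\omega\le\beta^+\le1$.

The hyperplane $\zeta=0$ is invariant under all inputs. On it, a constant input leads in at most $n$ steps to an equilibrium that depends only on that input. Let $x_0$ and $\bar x$ be these equilibria for $u=3$ and $u=1$. This gives (i).

\step{2} Take any design, and let $h$ be the larger of its parameters for the two neurons with inputs $\theta\pm\zeta$. Let $\Delta$ be diagonal, equal to $1/h$ on these two neurons and zero elsewhere. Substituting $p=\Delta(\tilde A+\tilde BK)e$ in \eqref{eq:lmi} shows that the matrix
\[
A+BK+B_q\Delta(\tilde A+\tilde BK)
\]
is Schur stable. Whatever $K$ is, the only nonzero entry in its $\zeta$-row is the diagonal entry $(1+1/n)/h$. Hence $h>1+1/n$, and
\[
\bar v(h)\le\sinh\bar v(h)=(h-1)^{-1/2}<\sqrt n .
\]
Thus $|\theta|<\sqrt n$ at every point of $\mathcal Z$ with $\zeta=0$.

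Now suppose that $1-\omega\le\beta\le1$ and that $\phi_i(\xi)>\eta$ for some $i$. Then $\phi_i(\xi,\beta)>7\eta/8$, so the $i$-th bracket in $\theta^+$ is at least $1-\omega$. The other brackets are at least $-\omega$. Hence $\theta^+\ge n-1/10>\sqrt n$.

Consequently, along any trajectory in $\mathcal Z$ with $\zeta=0$, all the inequalities $\phi_i(\xi(k))\le\eta$ hold for $k\ge1$. They also hold for $k=0$ if the trajectory starts at $x_0$.

\step{3} Suppose that the FHOCP is feasible with horizon $N$, and apply Lemma~\ref{lem:trajectory}. The set $\mathcal T_0=\mathcal T\cap\{\zeta=0\}$ is convex and invariant under $\kappa$. It contains $\bar x$, and also $x(k)$ for all $k\ge N$.

By Step 2 and Lemma~\ref{lem:simulation}(a), the continuous function $\kappa(x)-\beta$ is a mark or a datum at each point of $\mathcal T_0$. At $\bar x$ it lies in $[0,\omega]$, so it is a mark throughout $\mathcal T_0$. Before time $0$, the input of the delay lines is a constant in $[2,2+\omega]$. Lemmas~\ref{lem:simulation}(c) and~\ref{lem:counter} give $N\ge2^{Jd}$, which is (ii).

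\step{4} Add $1$ to the input of Lemma~\ref{lem:simulation}(b), and apply the result to the network. This is a transfer from $x_0$ to $\bar x$, with inputs in $[1,3]$. Each entry of $\xi$ differs by at most $G\omega$ from its value in that lemma. Therefore
\[
\phi_i(\xi,\beta)\le\eta/4+300\,lG\omega\le3\eta/8 .
\]
The argument of each tanh in $\theta^+$ is then at most $-G'/2$, and each bracket lies in $[-\omega,\omega]$. Hence $|\theta|\le1/10$ and $\zeta=0$ along the transfer.

\step{5} Take $h_i=16$ for the two neurons with inputs $\theta\pm\zeta$, and $h_i=1$ for the others. Divide the states and neurons into seven groups, in the following order:
\begin{center}
(1) the neuron $G'u$;\quad(2) $\beta$;\quad(3) the neuron $G(u-\beta)$;\quad(4) $\xi$;\\
(5) the $n_\phi$ neurons in $\theta^+$;\quad(6) $\theta$;\quad(7) $\zeta$ and its two neurons.
\end{center}
In this order, the matrix $\mathcal M$ is block lower triangular. Only its fourth and seventh diagonal blocks are nonzero. The fourth has norm $\rho_0$ under the scales $\rho_0^j$. The seventh has norm below $1/3<\rho_0$ under the scales $1$ for $\zeta$ and $3$ for its neurons. Give all other variables the scale $1$.

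The entries of $\mathcal M$ are bounded by a polynomial $\pi$ in $n$, $n_\phi$ and $\log(1/\eta)$, except for those that lead from groups 2 and 4 to groups 5 and 6. These are bounded by $\pi/\eta$. No other entry leads out of group 4.

Now multiply the scales in group $g$ by $\Gamma^{-g}$, and also by $\eta\rho_0^n$ if $g\ge5$, where $\Gamma\ge1$. The diagonal blocks do not change, and every other entry becomes at most $3\pi/\Gamma$ in modulus. For $\Gamma=7\pi n(n+\nu)$, the off-diagonal part has norm below $\rho/n$. Lemma~\ref{lem:gain} then gives a design with rate $\rho$ and $K=0$.

All the states have scale at most one, so the transfer has $R\le4\sqrt n$. Let $\mu=\eta\rho_0^n\Gamma^{-7}/20$. A perturbation in $\mathcal B_\mu$ changes $\theta$ and $\zeta$ by at most $1/20$ each, and so leaves $|\theta\pm\zeta|\le1/5<\bar v(16)$. The transfer therefore lies in $\mathcal Z_\mu$. Since $\Gamma\le(nJ)^{O(1)}$, this proves (iii).\fin

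\proofof{Theorem~\ref{th:pspace}}
Fix a deterministic linear bounded automaton whose acceptance problem is PSPACE-complete. Write its configurations as words, with the head and its state attached to one symbol. One move then replaces each symbol by a function of that symbol and its two neighbours, and leaves the surrounding blanks unchanged.

Given an input word, we build a program with one register, which holds the state of a finite control. The blank is encoded by $0$. The program first appends the initial configuration to the queue, one symbol per step. From then on it remembers the last two symbols read, reads a third, and appends the updated middle one. It may halt once it has read an accepting symbol.

The number of modes is linear in the length of the input. Take $d$ larger than both $l$ and the length of a configuration. Successive configurations then appear in the sequence $(c_j)$ at intervals of $d+1$, separated by blanks. So the program has an exact run if and only if the automaton accepts.

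Encode the control states and the symbols by distinct multiples of $1/Q$ in $[0,1]$, with $Q$ polynomial. Each mode tests $z$ and $c$ against constants and assigns constants, so errors do not accumulate. For $\delta=1/(3Q)$, every $\delta$-run therefore yields an exact run.

The constructions in the proofs of Theorems~\ref{th:main} and~\ref{th:one} apply to this program, and they take polynomial time. If the automaton accepts, they give a design and a transfer with positive clearance, and the FHOCP is feasible by Proposition~\ref{prop:upper}. If the FHOCP is feasible for any design and horizon, they give a $\delta$-run, and the automaton accepts.\fin

\end{document}
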